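# A Converse to Pessimism: Worst-Case Offline Constrained Reinforcement Learning from Adaptive Data Is Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic algorithms for offline constrained multi-objective reinforcement learning start from an uncertainty quantifier, which is a confidence bound on the whole next-state distribution. Estimating a distribution in order to control a few expectations looks wasteful. We prove that with adaptively collected data and unknown costs it is unavoidable in the worst case, for every class of transition kernels on finite spaces.

First, any learner that competes with the best-covered optimal policy on a certain three-step problem with one constraint, under arbitrary data collection, yields a total-variation uncertainty quantifier. Its width matches the learner's error bound up to an absolute constant.

Second, the hardness persists when the optimal policy is unique and the data come from a deterministic algorithm known to the learner. At a small constant failure probability, the number of visits needed along the optimal policy is at least the sample complexity of density estimation, up to logarithmic factors and a constant rescaling of the accuracy. Under a Slater-type condition and at fixed horizon, this is matched up to an additive $\widetilde O(\epsilon^{-2})$. With independent episodes and one constraint, $\widetilde O(\epsilon^{-2})$ visits suffice at fixed horizon for every class.

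## 1 Introduction

Offline reinforcement learning (RL) is often used when a policy must respect a constraint and cannot be tested before deployment. The available logs are usually adaptive, since the system that produced them reacted to what it saw.

Wu, Zhang, Yang and Wang (2021) treat this setting for constrained multi-objective MDPs (CMOMDPs). They only require that the dataset comply with the true dynamics. Given an uncertainty quantifier for the transition density, their algorithm PEDI bounds suboptimality and constraint violation by the *intrinsic uncertainty*, the expected width of the quantifier along an optimal policy.

Their lower bound comes from a single-objective tabular instance and has order $n^{-1/2}$ for a state-action pair visited $n$ times. A confidence bound on a distribution over $S$ states has width of order $\sqrt{S/n}$. For nonparametric classes, even the exponent of $n$ is worse. This leaves a basic question open:

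*Must a learner that handles constraints and adaptive data be able to estimate the transition model?*

The answer is yes, in the worst case over MDPs built from a given class with unknown costs. All spaces in this paper are finite, and the class is otherwise arbitrary. Our contributions are as follows.

- **Uncertainty quantifiers are necessary** (Theorem 1). The widths that can appear in an intrinsic-uncertainty guarantee are exactly the total-variation uncertainty quantifiers. Necessity loses an absolute constant, and sufficiency loses a factor depending on the horizon and a Slater-type constant. Here costs are noiseless, the guarantee refers to the best-covered optimal policy, and the experimenter may know the instance.
- **Uniqueness and knowledge of the experimenter do not help** (Theorems 2 and 3). The coverage required of a unique optimal policy is governed by the sample complexity of density estimation, up to logarithmic factors and an additive $\epsilon^{-2}$ term. The lower bound uses one deterministic experimenter that is known to the learner and does not know the instance.
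- **Adaptivity and the constraint both matter** (Proposition 1). In the tabular class at fixed horizon, the required coverage is $\widetilde\Theta(S/\epsilon^2)$. With one constraint and independent episodes it is $\widetilde O(1/\epsilon^2)$. With adaptive data and a single unconstrained objective it is $\widetilde O(1/\epsilon^2+S/\epsilon)$.

The mechanism is as follows. After seeing samples from a next-state law $Q$, the experimenter decides which later actions to try. Untried actions are risky, so this decision imposes a cost function $v$ on the next states. To spend its budget accurately, the learner must estimate the mean of $v$ under $Q$, where $v$ was chosen after the samples were drawn.

The results are statistical. We do not address running time or optimize the dependence on the horizon.

### 1.1 Related works

**Offline RL.** Compliant datasets and uncertainty quantifiers come from Jin, Yang and Wang (2021). For independent data, sharp tabular bounds appear in Yin and Wang (2021) and Li et al. (2024). Chen, Zhang and Wen (2022) treat constraints, and Uehara and Sun (2022) show that model estimation suffices for general classes. Our upper bounds use the standard arguments of this literature. The converses are our contribution.

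**Adaptive data.** For tabular policy evaluation, Madhow et al. (2023) obtain a leading term of order $n^{-1/2}$ for a fixed policy and $\sqrt{S/n}$ uniformly over policies. Khamaru et al. (2021) and Lin et al. (2023) give lower bounds for adaptive linear regression. Data-dependent queries are the subject of adaptive data analysis (Hardt and Ullman, 2014). There, Elder (2016) objected to adversaries who know the distribution and used codes to create posterior ambiguity. Theorem 2 answers the same objection in our setting.

**Recovering models from policies.** The reward-free lower bound of Jin, Krishnamurthy, Simchowitz and Yu (2020) recovers transition probabilities from a learner that must answer for every reward. Our learner faces one fixed objective and one fixed constraint.

## 2 Preliminaries

For a distribution $Q$ on a finite set $\mathcal Y$, write $Qv=\sum_yQ(y)v(y)$. Total variation is $\mathrm{TV}(Q,Q')=\max_{v\in\{0,1\}^{\mathcal Y}}|Qv-Q'v|$. The letter $C$ denotes a sufficiently large absolute constant.

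### 2.1 Constrained multi-objective MDPs

A CMOMDP has horizon $H$, initial state $\underline s$, and $M$ state-action pairs. States at different steps are distinct. Each visit to a pair produces an independent cost in $[0,1]^D$ with a fixed law and mean $\boldsymbol c(s,a)$.

Policies are randomized and Markov. This loses nothing, since every mixture of policies has the occupancy measure of a Markov policy. The value of $\pi$ is $\boldsymbol V^\pi=\mathbb E_\pi\sum_h\boldsymbol c(s_h,a_h)$.

The preference $g$ is $1$-Lipschitz in $\|\cdot\|_\infty$, and the target set $\mathcal W$ is closed. Let $\Pi^*\neq\emptyset$ be the set of minimizers of $g(\boldsymbol V^\pi)$ subject to $\boldsymbol V^\pi\in\mathcal W$, and let $g^*$ be the minimum. We measure the larger of suboptimality and violation:
$$\mathrm{Err}(\pi)=\max\{g(\boldsymbol V^\pi)-g^*,\ \mathrm{dist}_\infty(\boldsymbol V^\pi,\mathcal W)\}.$$

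**Assumption 1.** For a known $\rho\ge1$, every policy satisfies $g(\boldsymbol V^\pi)-g^*\ge-\rho\,\mathrm{dist}_\infty(\boldsymbol V^\pi,\mathcal W)$.

Yu et al. (2021) and Wu et al. (2021) derive the Euclidean form of this inequality from their geometric Slater condition.

A *one-constraint* problem has $D=2$, $g(\boldsymbol V)=V_1$ and $\mathcal W=\{V_2\le b\}$. It has *Slater margin* $1/2$ if some policy has $V_2^\pi\le b-1/2$.

### 2.2 Model classes and data

A *kernel class* is any set $\mathcal P\subseteq\Delta(\mathcal Y)^{\mathcal X}$, with $\mathcal X$ and $\mathcal Y$ finite. We write $P_x$ for the row at input $x$ and $S=|\mathcal Y|\ge2$.

A *layout* over $\mathcal P$ specifies the states, the actions, $H$, $g$ and $\mathcal W$. It may also declare some costs. For each pair before the last step, it gives one of two things:

- a known next-state law; or
- an input $x(s,a)$ and an embedding of $\mathcal Y$ into the next states, in which case the next state is drawn from $P_{x(s,a)}$.

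An *instance* adds the unknown $P\in\mathcal P$ and the remaining costs. Tabular MDPs and linear kernel MDPs are examples, with $x(s,a)=(s,a)$.

An *experimenter* runs $N$ episodes from $\underline s$. It chooses each action as a randomized function of everything observed so far. Unless stated otherwise, it may depend on the instance. The resulting dataset is compliant.

The dataset's *record* $Z$ lists, in order, the input-output pairs $(x,y)$ drawn from $P$. A possibly randomized *learner* knows $\mathcal P$ and the layout, and maps the dataset to a policy $\widehat\pi$.

### 2.3 Uncertainty quantifiers

Fix a bound $T$ on the length of records. A *width rule* is any function $\Gamma(x,Z)\ge0$. A *sampler* builds a record by choosing inputs and a stopping time adaptively, possibly using randomness and knowledge of $P$.

**Definition 1** (Uncertainty quantifier). A width rule $\Gamma$ is a *$\xi$-uncertainty quantifier* if there is an estimator $\widehat P_x(Z)\in\Delta(\mathcal Y)$ such that, for every $P\in\mathcal P$ and every sampler,
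$$\Pr\big[\mathrm{TV}(\widehat P_x,P_x)\le\Gamma(x,Z)\text{ for all }x\big]\ge1-\xi .$$

Wu et al. bound the density error pointwise and use its integral over next states. Definition 1 is the integrated form.

For the next definition, costs are noiseless. Let $\mathcal U$ be the set of pairs whose cost is neither declared nor observed. The intrinsic uncertainty is
$$\mathrm{Unc}(\pi)=\mathbb E_\pi\sum_{h=1}^H\Big[\Gamma(x(s_h,a_h),Z)+\mathbb 1\{(s_h,a_h)\in\mathcal U\}\Big],$$
where the first term is zero at pairs without an input.

**Definition 2** (Attainable width). A width rule is *$(L,\xi)$-attainable* on a layout if some learner satisfies
$$\Pr\Big[\mathrm{Err}(\widehat\pi)\le L\inf_{\pi^*\in\Pi^*}\mathrm{Unc}(\pi^*)\Big]\ge1-\xi$$
for every instance with noiseless costs obeying Assumption 1, and every experimenter whose record has length at most $T$.

Guarantees derived from a quantifier have this form, because the confidence event does not involve $\pi^*$.

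## 3 Reducing density estimation to a constrained MDP

This section describes the three-step, one-constraint layout behind both converses. Its parameters are a finite set of *loads* $G\subseteq[0,1]$ and a number $B\ge0$ of hint bits. The goal is to minimize $V_1$ subject to $V_2\le1$.

| Step | State | Actions | Next state |
|---|---|---|---|
| 1 | $\underline s$ | $(x,\bot)$ and $(x,z,k)$, for $x\in\mathcal X$, $z\in G$, $k\in\{0,1\}$ | $x$ |
| 2 | $x$ | draw | $(x,y)$ with $y\sim P_x$ |
| 2 | $x$ | $\mathrm{go}_y$, for $y\in\mathcal Y$ | $(x,y)$ |
| 2 | $x$ | $\mathrm{hint}_i$, for $i\in[B]$ | $(x,y_0)$, with $y_0$ fixed |
| 3 | $(x,y)$ | $\bot$ and $(z,k)$, for $z,k\in\{0,1\}$ | none |

A *lock* consists of two actions at the same state that differ only in $k$. Locks are indexed by $(x,z)$ at step 1 and by $(x,y,z)$ at step 3. An instance gives each lock a *key* in $\{0,1\}$ and marks it *live* or *dead*. The costs are as follows.

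- At steps 1 and 3, the action of a live lock whose $k$ equals the key is *correct* and costs $(1-z,z)$. Every other action is *bad* and costs $(1,1/4)$.
- The action draw at $x$ has mean cost $(\eta_x,0)$, with $\eta_x\ge0$.
- The action $\mathrm{go}_y$ is bad and costs $(1/4,0)$.
- The action $\mathrm{hint}_i$ at $x$ is bad and costs $((1+\sigma_{x,i})/4,0)$, for a string $\sigma_x\in\{0,1\}^B$.

Let $\mathrm{bad}(\pi)$ be the expected number of bad actions. Adding the two coordinates gives
$$V_1^\pi+V_2^\pi\ge2+\tfrac14\mathrm{bad}(\pi)+\sum_x\eta_x\Pr\nolimits_\pi[\text{draw at }x].\tag{1}$$

In every instance we use, some policy has value $(1,1)$, whatever the keys are. By (1), $g^*=1$ and Assumption 1 holds with $\rho=1$. Playing $(x,\bot)$, draw, $\bot$ gives $V_2=1/2$, so the Slater margin is $1/2$.

Given a set of live locks, called *open*, a trajectory is *clean* if it uses only draw and correct actions of open locks. Let $\delta(\pi)$ be the probability that a trajectory is not clean.

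**Lemma 1** (Unknown keys). *Fix a policy $\pi$, the open locks, and the whole instance except the keys of the other locks. Draw those keys uniformly. With probability at least $1/2$,*
$$|V_2^\pi-1|+2\delta(\pi)\le33\,\mathrm{Err}(\pi).$$

*Proof of Lemma 1.* Both $V_1^\pi-1$ and $V_2^\pi-1$ are at most $\mathrm{Err}(\pi)$. Hence (1) gives $|V_2^\pi-1|\le\mathrm{Err}(\pi)$ and $\mathrm{bad}(\pi)\le8\,\mathrm{Err}(\pi)$.

Pair each assignment of the random keys with its complement. The trajectory law does not depend on the keys. Every unclean trajectory contains an action that is bad under at least one of the two assignments. So under at least one of them, $\delta(\pi)\le2\,\mathrm{bad}(\pi)\le16\,\mathrm{Err}(\pi)$. ∎

## 4 Theoretical results

We first characterize attainable widths. We then turn to unique optimal policies and known experimenters, and finally to specific classes. The proofs are in Appendix A.

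### 4.1 Attainable widths are uncertainty quantifiers

**Theorem 1.** *Let $\mathcal P$ be any kernel class and $\Gamma$ any width rule.*

1. *If $\Gamma$ is a $\xi$-uncertainty quantifier, then it is $(12H(\rho+2),\xi)$-attainable on every layout over $\mathcal P$.*
2. *There is a three-step, one-constraint layout, depending only on $\mathcal X$ and $\mathcal Y$, with the following property. If $\Gamma$ is $(L,\xi)$-attainable on it with $\rho=1$, then $66L\Gamma$ is a $4\xi$-uncertainty quantifier. Only instances with Slater margin $1/2$ are needed.*

Thus any learner for this one layout, model-free or not, can be converted into a model estimator. That estimator in turn solves every layout over the class, with any number of objectives.

### 4.2 A unique optimal policy and a known experimenter

The converse in Theorem 1 uses ties between optimal policies and an experimenter that knows the instance. We now remove both features, at the price of logarithmic factors and a statement in terms of visit counts.

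A policy is *$n$-covered* if each pair it reaches with positive probability occurs at least $n$ times in the dataset. For $\mathcal Q\subseteq\Delta(\mathcal Y)$, let $n_{\rm TV}(\mathcal Q,\epsilon)$ be the least number of i.i.d. samples from which some estimator achieves total-variation error at most $\epsilon$, with probability at least $2/3$, for every $Q\in\mathcal Q$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal Q\subseteq\Delta(\mathcal Y)$, $\epsilon\in(0,1/2]$ and $n\ge1$ satisfy*
$$C\,n\log(2S)\log^2(2/\epsilon)<n_{\rm TV}(\mathcal Q,\epsilon).\tag{2}$$
*Then there exist*

- *a three-step, one-constraint layout over $\mathcal Q\times\mathcal Q$, with $2S+3$ states and $O(S+1/\epsilon)$ pairs;*
- *a finite family of instances, each with $\rho=1$, Slater margin $1/2$, and an optimal policy $\pi^*$ that is unique up to states it never reaches;*
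- *a deterministic experimenter that does not depend on the instance and runs $O(nS+\log(1/\epsilon))$ episodes;*

*such that every learner, even one designed for this family and this experimenter, satisfies on some instance*
$$\Pr\big[\pi^*\text{ is }n\text{-covered and }\mathrm{Err}(\widehat\pi)>c_0\epsilon\big]\ge c_0 .$$

Say that *coverage $n$ suffices for error $\epsilon$* on a layout if some learner satisfies
$$\Pr\big[\text{some optimal policy is }n\text{-covered and }\mathrm{Err}(\widehat\pi)>\epsilon\big]\le\xi$$
for all experimenters and all instances obeying Assumption 1. Costs may be noisy.

**Theorem 3.** *Let $\mathcal Q_x=\{P_x:P\in\mathcal P\}$ and $\epsilon\in(0,1]$. On every layout over $\mathcal P$, coverage*
$$n\ge C\Big(\max_x n_{\rm TV}(\mathcal Q_x,\epsilon)+\epsilon^{-2}\Big)\log(2DM/\xi)$$
*suffices for error $36H^2(\rho+2)\epsilon$.*

### 4.3 Instantiations

**Corollary 1.** *Fix $H\ge3$, $\rho\ge1$ and $\xi<c_0$, and let $\epsilon$ be sufficiently small. Consider layouts of horizon at most $H$ whose unknown rows lie in $\mathcal Q$. Up to factors polylogarithmic in $D,M,S,1/\epsilon$, the worst-case coverage needed for error $\epsilon$ is as follows.*

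| Class $\mathcal Q$ | Coverage |
|---|---|
| All distributions on $S$ states | $S/\epsilon^2$ |
| Distributions $\psi(\cdot)^\top\theta$ with $\theta\in\mathbb R^d$, $2\le d\le S$, for worst-case $\psi$ | $d/\epsilon^2$ |
| $1$-Lipschitz densities on $[0,1]^m$, binned on a grid of mesh of order $\epsilon^2$, with $m$ fixed | $\epsilon^{-(m+2)}$ |

In particular, no algorithm matches the $n^{-1/2}$ lower bound of Wu et al. up to logarithms on all compliant datasets. The next statement, proved by standard methods, identifies the cause.

**Proposition 1.** *Let $\epsilon\in(0,1]$ and $\iota=\log(2MH/(\epsilon\xi))$. The following hold for every kernel class and layout.*

1. *For one-constraint problems and experimenters whose episodes are independent, coverage $CH^5\epsilon^{-2}\iota$ suffices for error $\epsilon$.*
2. *For unconstrained minimization of one cost and arbitrary experimenters, coverage $C(H^4\epsilon^{-2}+H^3S\epsilon^{-1})\iota$ suffices for error $\epsilon$.*

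## 5 Conclusion

With adaptive data and unknown costs, one constraint makes offline RL as hard in the worst case as estimating the transition model in total variation. This holds for every kernel class on finite spaces. A better guarantee needs a further assumption, for example on the costs, the layout or the data collection. It remains open whether the factor $\log S$ in Theorem 2 is necessary.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

**Sufficiency.** We use the following form of the simulation argument.

**Lemma 2** (Pessimism). *Suppose Assumption 1 holds. Suppose a model with costs in $[0,1]^D$ has, at each pair, total-variation transition error and $\ell_\infty$ cost error both at most $u(s,a)$. From this model and $u$ one can compute $\widehat\pi$ with*
$$\mathrm{Err}(\widehat\pi)\le12H(\rho+2)\inf_{\pi^*\in\Pi^*}\mathbb E_{\pi^*}\sum_hu(s_h,a_h).$$

The proof is in Appendix A.6.1.

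For a fixed instance, an experimenter generates its record as a sampler does. So with probability at least $1-\xi$, Lemma 2 applies with $u=\Gamma+\mathbb 1_{\mathcal U}$. This proves the first part.

**Necessity.** Use the layout of Section 3 with $G=\{0,1\}$ and $B=0$, and declare the cost of draw to be zero. All locks are live. Choosing load $1$ at step 1 and load $0$ at step 3, with draw in between, gives value $(1,1)$.

*Step 1: a dataset for each query.* Given a record $Z$, an input $x$, a function $v\in\{0,1\}^{\mathcal Y}$ and the keys, form a dataset as follows.

- Each entry $(x_t,y_t)$ of $Z$ becomes the episode $(x_t,\bot)$, draw, $\bot$, with outcome $y_t$.
- For each $z\in\{0,1\}$ and $y\in\mathcal Y$, add an episode that plays the correct action of lock $(x,z)$, then $\mathrm{go}_y$, then the correct action of lock $(x,y,v(y))$. These locks are the open ones.
- Repeat the last episode until there are $T+2S$ episodes.

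This dataset has record $Z$, and forming it does not require $P$.

Consider the clean policy that chooses load $1$ at step 1 with probability $1-P_xv$. It has value $(1,1)$, so it is optimal. Its intrinsic uncertainty is $\Gamma(x,Z)$.

*Step 2: reading off an estimate.* Run the learner on this dataset. Let $1-\widehat t$ be the probability that $\widehat\pi$ starts with the correct action of lock $(x,1)$.

In a run of $\widehat\pi$, let $I$ indicate that first action. Draw $Y\sim P_x$ in advance, to be used if the policy plays draw at $x$. On clean trajectories, the total second cost equals $I+v(Y)$. Both quantities always lie in $[0,2]$, so
$$|V_2^{\widehat\pi}-(1-\widehat t+P_xv)|\le2\delta(\widehat\pi).$$
The dataset does not involve the unopened keys. If they are uniform, Lemma 1 shows that conditionally on the dataset and $\widehat\pi$, with probability at least $1/2$,
$$|\widehat t-P_xv|\le33\,\mathrm{Err}(\widehat\pi).\tag{3}$$

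*Step 3: all queries at once.* Let $f(Z,x,v)$ be a median of $\widehat t$ over uniform keys and the learner's randomness. This function does not depend on $P$. Fix $P$ and a sampler, and let $\mathcal E$ be the event that some $(x,v)$ satisfies
$$|f(Z,x,v)-P_xv|>33L\,\Gamma(x,Z).$$

Consider the experimenter that runs the sampler, picks the first such $(x,v)$, and completes the dataset of Step 1. If there is no such pair, it picks a fixed one. Draw the keys uniformly, independently of $Z$.

Given $Z\in\mathcal E$, the median property gives $|\widehat t-P_xv|>33L\Gamma(x,Z)$ with probability at least $1/2$. Inequality (3) then holds with conditional probability at least $1/2$. When both occur,
$$\mathrm{Err}(\widehat\pi)>L\Gamma(x,Z)\ge L\inf_{\pi^*\in\Pi^*}\mathrm{Unc}(\pi^*).$$
For each assignment of keys, this failure has probability at most $\xi$. Therefore $\Pr[\mathcal E]\le4\xi$.

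*Step 4: the estimator.* As in Yatracos (1985), let $\widehat P_x$ minimize $\max_v|f(Z,x,v)-Qv|$ over $Q\in\Delta(\mathcal Y)$. Outside $\mathcal E$, the candidate $P_x$ achieves at most $33L\Gamma(x,Z)$. The triangle inequality gives $\mathrm{TV}(\widehat P_x,P_x)\le66L\Gamma(x,Z)$ for all $x$. ∎

### A.2 Proof of Theorem 2

A unique optimal policy is fixed before the data are drawn, so its test function can no longer be chosen afterwards. The next lemma provides a substitute in every class that is hard to estimate.

**Lemma 3** (Posterior samples overstate their own test). *Assume (2). Put $\gamma=\epsilon/72$ and $p_0=1/144$. There is a finitely supported prior $\mu$ on $\mathcal Q\times\{0,1\}^{\mathcal Y}$ with the following property. Draw $(Q,v)\sim\mu$, then $Z\sim Q^{\otimes n}$, then an independent posterior sample $(Q',v')$ given $Z$. Then*
$$\Pr[Q'v'-Qv'\ge\gamma]\ge p_0 .$$

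The proof is in Appendix A.6.2.

We take $\mathcal X=\{1,2\}$ and call the inputs *arms*. One arm is real and the other is a decoy. The same procedure will recover the true test function on the real arm and an approximate posterior sample on the decoy.

*Step 1: claims.* Let $J=\lceil4/\gamma\rceil$ and $G=\{0,1/J,\dots,1\}$. A *claim* is a pair $\omega=(v,j)$ in $\Omega=\{0,1\}^{\mathcal Y}\times[J]$. On arm $x$, its locks are $(x,(j-1)/J)$, $(x,j/J)$, and $(x,y,v(y))$ for all $y$.

The claim *of* $(Q,v)$ uses the least $j$ such that $1-Qv\in[(j-1)/J,\,j/J]$. A claim $(v,j)$ is *false for $Q$* if
$$j/J+Qv\le1-\gamma/2.$$
If $Q'v'-Qv'\ge\gamma$, then the claim of $(Q',v')$ is false for $Q$.

Let $\mu_Z$ be the posterior law of the claim given $Z$. Let $\theta(Z,\omega)$ be the posterior probability, given $Z$ alone, that $\omega$ is false for $Q$. Lemma 3 gives
$$\sum_{Z,\omega}\Pr(Z)\,\mu_Z(\omega)\,\theta(Z,\omega)\ge p_0.\tag{4}$$

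*Step 2: a decoder.* We use a variable-length form of random binning (Slepian and Wolf, 1973). Set
$$B=\lceil\log_2(8|\Omega|/p_0)\rceil,\qquad\ell_Z(\omega)=\lceil\log_2(4/\mu_Z(\omega))\rceil,$$
with $\ell_Z(\omega)=\infty$ when $\mu_Z(\omega)=0$. Then
$$\mu_Z(\omega)/8\le2^{-\ell_Z(\omega)}\le\mu_Z(\omega)/4.\tag{5}$$

Fix a map $\phi:\Omega\to\{0,1\}^B$. Given $Z$, the decoder reads a string one bit at a time. After bit $i$, it looks for a claim with $\ell_Z(\omega)=i$ such that $\phi(\omega)$ begins with the bits read. If there is one, it stops and outputs the first. If it finds none within $B$ bits, it outputs nothing.

Call $w=(Z,\omega)$ *decodable* if the decoder outputs $\omega$ on the string $\phi(\omega)$. Define
$$\nu(w)=\Pr(Z)\,\mu_Z(\omega)\,\mathbb 1\{w\text{ is decodable}\}.$$

Claims with $\ell_Z(\omega)>B$ have total posterior mass at most $4|\Omega|2^{-B}\le p_0/2$. For any other claim and uniformly random $\phi$, decoding fails with probability at most $\sum_{\omega'\ne\omega}2^{-\ell_Z(\omega')}\le1/4$. By (4), we can therefore fix $\phi$ so that
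$$\sum_w\nu(w)\theta(w)\ge3p_0/8.\tag{6}$$

*Step 3: the experimenter.* On each arm $x$ it does the following.

1. Play $(x,\bot)$, draw, $\bot$ for $n$ episodes, obtaining a sample $Z_x$.
2. Run the decoder on $\sigma_x$. Read bit $i$ by playing $(x,\bot)$, $\mathrm{hint}_i$, $\bot$.
3. If a claim is output, play both actions of each of its locks at least $n$ times, using go at step 2. This takes at most $8Sn$ episodes.

It then pads the dataset to $2(n+B+8Sn)$ episodes with $(1,\bot)$, $\mathrm{go}_{y_0}$, $\bot$. This procedure is deterministic and does not depend on the instance.

*Step 4: a random instance.* Choose the real arm $x^*$ uniformly. Draw $(Q_x,v_x)\sim\mu$ independently for the two arms, set $P_x=Q_x$, and draw all keys uniformly. Let $\omega^*$ be the claim of $(Q_{x^*},v_{x^*})$.

- On the real arm, only the locks of $\omega^*$ are live. The hint string is $\phi(\omega^*)$, and draw costs zero.
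- On the decoy, all locks are live and the hint string is uniform. The action draw costs $(1,0)$ with probability $1/(2n)$, and zero otherwise.

Mixing the two live step-1 locks of the real arm achieves value $(1,1)$. By (1), an optimal policy takes no bad action, avoids the decoy and has $V_2=1$. These conditions determine its actions and its mixing weight. So it is unique up to unreached states. It is $n$-covered whenever the decoder outputs $\omega^*$ on the real arm.

*Step 5: the arms can be confused.* The *view* of an arm is the pair $w=(Z,\omega)$ of its sample and its decoded claim.

On the real arm, the probability of view $w$ together with correct decoding is $\nu(w)$. On the decoy, a decodable view has probability $\Pr(Z)2^{-\ell_Z(\omega)}$, which is at least $\nu(w)/8$ by (5). The decoy's hint string is independent of its row and sample. So given view $w$, its claim is false with probability $\theta(w)$. Independently, all $n$ draw costs on the decoy are zero with probability at least $1/2$.

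Suppose that the views are $(w_1,w_2)$, the real arm is decoded correctly, and all draw costs are zero. Take the locks of the two decoded claims as the open locks. They are all live. The dataset is then a function of the views and the open keys, and this function is the same for both values of $x^*$.

Consequently, given these events, $x^*$ and the rows, the law of $\widehat\pi$ depends only on $(w_1,w_2)$. Let $q_x(w_1,w_2)$ be the probability that $\widehat\pi$ gives arm $x$ weight at least $1/2$. Then $q_1+q_2\ge1$.

*Step 6: confusion is costly.* Suppose in addition that the decoy's claim is false and that $\widehat\pi$ gives the decoy weight at least $1/2$.

On an arm $x$ with decoded claim $(v,j)$, a clean trajectory has second cost at most $j/J+v(Y)$, where $Y\sim Q_x$ is drawn in advance. The mean of this bound is at most $1+1/J$ on the real arm and at most $1-\gamma/2$ on the decoy. Every trajectory has second cost at most $2$. Hence
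$$V_2^{\widehat\pi}\le1-\frac\gamma4+\frac1{2J}+2\delta(\widehat\pi)\le1-\frac\gamma8+2\delta(\widehat\pi).$$
The unopened keys are still uniform. By Lemma 1, $\mathrm{Err}(\widehat\pi)\ge\gamma/264$ with conditional probability at least $1/2$.

We now collect a factor $1/2$ each for $x^*$, the draw costs and the keys, and a factor $1/8$ for the decoy's view. The probability that $\pi^*$ is $n$-covered and $\mathrm{Err}(\widehat\pi)\ge\gamma/264$ is at least
$$\frac1{64}\sum_{w_1,w_2}\nu(w_1)\nu(w_2)\big[\theta(w_1)q_1+\theta(w_2)q_2\big]\ge\frac1{64}\Big(\sum_w\nu(w)\theta(w)\Big)^2\ge\frac1{64\cdot384^2}.$$
The first inequality holds because the bracket is at least $\theta(w_1)\theta(w_2)$. The second is (6).

Some instance in the finite support attains this average. The theorem follows with $c_0=10^{-7}$. ∎

### A.3 Proof of Theorem 3

We need the metric median trick of Nemirovski and Yudin (1983).

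**Lemma 4** (Confidence amplification). *Suppose $k$ independent estimates are each within $a$ of $Q$ with probability at least $2/3$. From them one can select an estimate within $3a$ of $Q$ with probability at least $1-e^{-k/18}$.*

*Proof of Lemma 4.* By Hoeffding's inequality, with the stated probability more than half of the estimates are within $a$ of $Q$. Select one that is within $2a$ of more than half of the estimates. On this event such an estimate exists, and the two majorities intersect. ∎

As in Madhow et al. (2023), generate the outputs at each input and the costs at each pair by reading independent i.i.d. tapes. The first $n$ entries of a tape do not depend on the experimenter.

Apply Lemma 4 to the first $n$ entries of each output tape, and Hoeffding's inequality to each cost tape. The layout uses at most $M$ inputs. So with probability at least $1-\xi$, all these estimates have error at most $3\epsilon$.

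The learner can compute the estimates at every pair visited at least $n$ times. Set $u=3\epsilon$ at those pairs and $u=1$ elsewhere. An $n$-covered policy has $\mathbb E\sum_hu\le3H\epsilon$, and Lemma 2 gives the result. ∎

### A.4 Proof of Corollary 1

Substitute the following classical rates into Theorems 2 and 3, rescaling $\epsilon$ by constants.

- The simplex on $S$ points has $n_{\rm TV}=\Theta(S/\epsilon^2)$ (Canonne, 2020).
- For a $d$-dimensional linear class, the sets $\{y:Q(y)>Q'(y)\}$ have VC dimension at most $d$. Hence $n_{\rm TV}=O(d/\epsilon^2)$ (Devroye and Lugosi, 2001). The simplex on $d$ points attains this order.
- Lipschitz densities on $[0,1]^m$ have sample complexity $\Theta(\epsilon^{-(m+2)})$ (Yang and Barron, 1999). Binning moves each density by $O(\epsilon^2)$ in total variation, so the order is unchanged. ∎

### A.5 Proof of Proposition 1

**Independent episodes.** We split the data as in Xie et al. (2021). Assign each episode independently and uniformly to one of $H$ folds, and estimate step $h$ from fold $h$. Call a pair *sampled* if it occurs at least $n/(2H)$ times in its fold. By a Chernoff bound, with probability at least $1-\xi/2$, every pair visited at least $n$ times is sampled.

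Let $\beta=\epsilon/(3H)$. Take an $\ell_1$ $\beta$-net of $\Delta(\{1,2\})$ of size $O(1/\beta)$. For each $\lambda$ in the net, define backwards
$$\widehat{\boldsymbol Q}^\lambda=\min\{\widehat{\boldsymbol c}+\widehat P\widehat{\boldsymbol V}^\lambda+\beta\mathbf 1,\ (H-h+1)\mathbf 1\}$$
coordinatewise at sampled pairs of step $h$, and $\widehat{\boldsymbol Q}^\lambda=(H-h+1)\mathbf 1$ at the others. Let $\pi^\lambda(s)$ minimize $\lambda^\top\widehat{\boldsymbol Q}^\lambda(s,\cdot)$, and put $\widehat{\boldsymbol V}^\lambda(s)=\widehat{\boldsymbol Q}^\lambda(s,\pi^\lambda(s))$.

Given the assignment, the values at step $h+1$ are independent of fold $h$. By Hoeffding's inequality, with probability at least $1-\xi/2$, every residual $\widehat{\boldsymbol Q}^\lambda-\boldsymbol c-P\widehat{\boldsymbol V}^\lambda$ is nonnegative, and is at most $2\beta\mathbf 1$ at sampled pairs. For an $n$-covered $\pi^*$, telescoping gives at $\underline s$
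$$\boldsymbol V^{\pi^\lambda}\le\widehat{\boldsymbol V}^\lambda,\qquad\lambda^\top(\widehat{\boldsymbol V}^\lambda-\boldsymbol V^{\pi^*})\le2H\beta .$$

So for every $\lambda$ in the simplex, some net point $\lambda'$ has $\lambda^\top(\widehat{\boldsymbol V}^{\lambda'}-\boldsymbol V^{\pi^*})\le\epsilon$. By the minimax theorem, some mixture of the vectors $\widehat{\boldsymbol V}^{\lambda'}$ is at most $\boldsymbol V^{\pi^*}+\epsilon\mathbf 1$. Among mixtures with estimated second coordinate at most $b+\epsilon$, output one with the least estimated first coordinate. Its error is at most $\epsilon$.

**No constraint.** We use the correction-term argument of Azar, Osband and Munos (2017). Let $\beta=\epsilon/(8H)$, and let $V^*$ and $Q^*$ be the optimal value functions. Estimate unknown quantities from the first $n$ entries of each tape.

Apply Hoeffding's inequality to the costs and to $V^*$, and Bernstein's inequality to each next state. With probability at least $1-\xi$, at all pairs and for all $f$ with values in $[0,H]$,
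$$|\widehat c-c+(\widehat P-P)V^*|\le\frac\beta2,\qquad|(\widehat P-P)f|\le\frac{Pf}{2H}+\frac\beta2 .$$

Set $\widehat Q=\min\{\widehat c+\widehat P\widehat V+\beta,\ H-h+1\}$ at pairs visited at least $n$ times, and $\widehat Q=H-h+1$ elsewhere. Let $\widehat\pi$ be greedy, $\widehat V=\min_a\widehat Q$, and $e=\widehat V-V^*$. Since $H-h+1-Q^*\ge Pe$, backward induction gives $e\ge0$ and
$$\Big(1-\frac1{2H}\Big)Pe\le\widehat Q-Q^*\le\Big(1+\frac1{2H}\Big)Pe+2\beta .$$
The left inequality holds everywhere, and the right one holds at pairs visited at least $n$ times.

Unrolling the right inequality along an $n$-covered optimal policy gives $e(\underline s)\le4H\beta$. Unrolling the left one along $\widehat\pi$ gives
$$e(\underline s)\ge\tfrac12\,\mathbb E_{\widehat\pi}\sum_h\big(Q^*(s_h,a_h)-V^*(s_h)\big)=\tfrac12\mathrm{Err}(\widehat\pi).$$
Hence $\mathrm{Err}(\widehat\pi)\le\epsilon$. ∎

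### A.6 Supporting lemmas and proofs

#### A.6.1 Proof of Lemma 2

Let $F=g+(\rho+1)\,\mathrm{dist}_\infty(\cdot,\mathcal W)$. This function is $(\rho+2)$-Lipschitz. By Assumption 1, $\mathrm{Err}(\pi)\le F(\boldsymbol V^\pi)-g^*$.

Hats refer to the estimated model. Put $U=\min\{1,\sum_hu(s_h,a_h)\}$ and $\widehat U(\pi)=\widehat{\mathbb E}_\pi U$. Let $d(\pi)$ be the total variation between the true and estimated trajectory laws. Coupling the two chains maximally at each step gives $d(\pi)\le\mathbb E_\pi\sum_hu$. Therefore
$$\widehat U(\pi)\le\mathbb E_\pi U+d(\pi)\le2\,\mathbb E_\pi\sum_hu.\tag{7}$$

Let $\tau$ be the first step at which the running sum of $u$ on the estimated chain reaches $1$, with $\tau=\infty$ if there is none. The chains separate at a transition $h<\tau$ with probability at most $\widehat{\mathbb E}_\pi\sum_{h<\tau}u\le\widehat U(\pi)$. Also $\Pr[\tau<\infty]\le\widehat U(\pi)$. Thus $d(\pi)\le2\widehat U(\pi)$.

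Along any trajectory, the total cost error is at most $HU$. It follows that $\|\boldsymbol V^\pi-\widehat{\boldsymbol V}^\pi\|_\infty\le3H\widehat U(\pi)$.

Let $\widehat\pi$ minimize the continuous function $F(\widehat{\boldsymbol V}^\pi)+3H(\rho+2)\widehat U(\pi)$. For every $\pi^*\in\Pi^*$,
$$F(\boldsymbol V^{\widehat\pi})\le g^*+6H(\rho+2)\widehat U(\pi^*).$$
Combining this with (7) proves the lemma. ∎

#### A.6.2 Proof of Lemma 3

Let $\Lambda=\ln(2S)$ and $K=\lceil36^2e^2\Lambda\rceil$.

*Step 1: a hard prior on a small ball.* We claim that there are $r\ge\epsilon$, a distribution $Q_0$, and a finitely supported prior on $\{Q\in\mathcal Q:\mathrm{TV}(Q,Q_0)\le r\}$, under which every estimator from $Kn$ samples has expected error greater than $r/18$.

Suppose not, and fix a ball of radius $r\ge\epsilon$. The estimators form the compact convex set $\Delta(\mathcal Y)^{\mathcal Y^{Kn}}$, on which the risk is convex and continuous. By the minimax theorem, each finite subset of the ball admits an estimator with worst-case risk at most $r/18$. By compactness, so does the whole ball.

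By Markov's inequality, this estimator has error at most $r/6$ with probability at least $2/3$. Let $R=\lceil\log_2(1/\epsilon)\rceil$. Lemma 4, with $\lceil18\ln(3R)\rceil$ repetitions, gives error at most $r/2$ with probability at least $1-1/(3R)$.

Start from $r=1$ and halve the radius $R$ times, recentering and using fresh samples each time. This estimates every $Q\in\mathcal Q$ to error $\epsilon$ with probability at least $2/3$. It uses at most $Cn\log(2S)\log^2(2/\epsilon)$ samples, contradicting (2).

*Step 2: a block on which the posterior mean barely moves.* Draw $Q$ from this prior, and split the samples into blocks $Z_1,\dots,Z_K$ of size $n$. Let $\overline Q_t=\mathbb E[Q\mid Z_1,\dots,Z_t]$. We bound the increments of this martingale by uniform convexity, following Pisier (1975).

For $1<p\le2$, the function $\Phi=\|\cdot\|_p^2$ satisfies
$$\Phi(a+a')\ge\Phi(a)+\langle\nabla\Phi(a),a'\rangle+(p-1)\|a'\|_p^2$$
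(Ball, Carlen and Lieb, 1994). Take $p=1+1/\Lambda$, so that $\|\cdot\|_p\le\|\cdot\|_1\le e\|\cdot\|_p$ on $\mathbb R^S$.

Apply the inequality to the martingale $\overline Q_t-Q_0$, whose $\ell_1$ norm is at most $2r$. The linear terms have mean zero, and summing gives
$$\sum_{t=1}^K\mathbb E\,\mathrm{TV}(\overline Q_t,\overline Q_{t-1})^2\le e^2\Lambda r^2 .$$
So some $t$ satisfies $\mathbb E\,\mathrm{TV}(\overline Q_t,\overline Q_{t-1})\le r/36$.

*Step 3: the test function.* Define $v(y)=\mathbb 1\{Q(y)>\overline Q_{t-1}(y)\}$. Since $\overline Q_{t-1}$ is an estimator, Steps 1 and 2 give
$$\mathbb E\,(Q-\overline Q_t)v\ge\mathbb E\,\mathrm{TV}(Q,\overline Q_{t-1})-\mathbb E\,\mathrm{TV}(\overline Q_t,\overline Q_{t-1})\ge r/36 .$$

Fix values of $Z_1,\dots,Z_{t-1}$ for which the conditional expectation is at least $r/36$. Let $\mu$ be the conditional law of $(Q,v)$. The function $v$ does not involve $Z_t$, so $Z=Z_t$ has law $Q^{\otimes n}$ given $(Q,v)$.

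A posterior sample $Q'$ has conditional mean $\overline Q_t$. Hence $\mathbb E\,(Q-Q')v\ge r/36$. Since $(Q-Q')v\le2r$ always,
$$\Pr[(Q-Q')v\ge r/72]\ge1/144 .$$
The pairs $(Q,v)$ and $(Q',v')$ are exchangeable, and $r\ge\epsilon$. Swapping them proves the lemma. ∎

## References

- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Ball, K., Carlen, E. A., and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*.
- Canonne, C. L. (2020). A short note on learning discrete distributions. arXiv preprint.
- Chen, F., Zhang, J., and Wen, Z. (2022). A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147.
- Devroye, L., and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
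- Hardt, M., and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Jin, Y., Yang, Z., and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
- Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
- Madhow, S., Qiao, D., Yin, M., and Wang, Y.-X. (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.
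- Nemirovski, A., and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*.
- Slepian, D., and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*.
- Uehara, M., and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Wu, R., Zhang, Y., Yang, Z., and Wang, Z. (2021). Offline constrained multi-objective reinforcement learning via pessimistic dual value iteration. *NeurIPS*.
- Xie, T., Jiang, N., Wang, H., Xiong, C., and Bai, Y. (2021). Policy finetuning: bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.
- Yang, Y., and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.
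- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.
- Yin, M., and Wang, Y.-X. (2021). Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*.
- Yu, T., Tian, Y., Zhang, J., and Sra, S. (2021). Provably efficient algorithms for multi-objective competitive RL. *ICML*.
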